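# Minimax Label Ranking from Multiclass Data: Beyond One-Versus-One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label ranking consists in sorting $K$ labels by decreasing posterior probability, given $n$ training examples that carry one label each. The One-Versus-One (OVO) approach does so by modelling only the pairwise Bayes classifiers, with a class of complexity $V$. We determine the difficulty of label ranking in this model, with no noise condition. The minimax excess of top-$k$ risk is of order $\min\{1-k/K,\ K\sqrt{V/(kn)}\}$, and a single ranking rule attains the rate $K\sqrt{V/(kn)}$ for all $k$ at once. This holds up to universal constants for classes of cardinality $2^V$ with $V\gtrsim\log K$, and up to a logarithmic factor for VC dimension $V$. In contrast, the rate of OVO is $K^{3/2}\sqrt{V/n}$ for every $k$, even with halfspaces and however the duels are aggregated. We close the gap, up to a factor $\log^2(2k)$, with an explicit procedure that retrains the duels inside shrinking windows of the current ranking and uses only binary empirical risk minimization.

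## 1 INTRODUCTION

Consider a random pair $(X,Y)$ with unknown distribution $P$, where the input $X$ lies in $\mathbb R^q$ and the label $Y$ in $\{1,\ldots,K\}$, $K\ge3$. Write $\eta_a(x)=\mathbb P\{Y=a\mid X=x\}$. A *ranking rule* $s$ maps each input to a permutation: $s(x)(a)$ is the position of label $a$, and $\mathrm{Top}_k(s(x))$ is the set of labels in the first $k$ positions. *Label ranking*, as formulated by Clémençon and Vogel (2020), is the problem of learning a rule that sorts the $\eta_a(x)$'s in decreasing order, from a sample $\mathcal D$ of $n$ independent copies of $(X,Y)$. A rule sorts them almost surely if and only if it minimizes all the top-$k$ risks
$$W_k(s)=\mathbb P\{Y\notin \mathrm{Top}_k(s(X))\},\qquad 1\le k<K.$$
We therefore assess it through the excess risks $\mathcal E_k(s)=W_k(s)-\min_{s'}W_k(s')$.

Clémençon and Vogel solve this problem by the OVO method. One classifier per pair of labels is fitted by Empirical Risk Minimization (ERM) over a class $\mathcal G$ of VC dimension $V$, and the labels are sorted by their numbers of defeats. The appeal of the method is that only the signs of the differences $\eta_a-\eta_b$ have to be modelled. Their guarantees require a noise condition for every pair and a bound $\eta_a+\eta_b>\varepsilon$, and their bound on $\mathcal E_k$ carries the factor $\binom Kk k(K-k)/\varepsilon$. Fotakis et al. (2022) treat incomplete rankings under conditions of the same kind. Two questions remain: how much data does label ranking need in this model, and does OVO need more?

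This article answers both.

- The minimax rate for $\mathcal E_k$ is $K\sqrt{V/(kn)}$. Longer lists are thus easier to learn, although they are compared with the best list of the same length. One ranking achieves this rate for all $k$.
- Any method that sees the data only through the pairwise empirical risk minimizers is limited to $K^{3/2}\sqrt{V/n}$, a loss of a factor $kK$ in sample size.
- A variant of OVO with $O(\log K)$ passes achieves the minimax rate up to $\log^2(2k)$. In total, its binary problems contain no more examples than those of OVO.

Section 2 describes the model and the closest earlier results. The procedure and the theorems are stated in section 3, and section 4 concludes. All proofs are given in the Appendix.

## 2 PRELIMINARIES

Throughout, $c$ and $C$ denote positive universal constants in bounds, $1\le k<K$, and the usual measurability conditions are taken for granted. For a probability vector $v$, let $T_k(v)$ be the sum of its $k$ largest coordinates. Then
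$$\mathcal E_k(s)=\mathbb E\Big[T_k(\eta(X))-\sum_{a\in \mathrm{Top}_k(s(X))}\eta_a(X)\Big],\qquad T_j(v)-T_i(v)\le\frac{j-i}{j}\quad(i\le j).\tag{1}$$

### 2.1 The Pairwise Model

Let $\mathcal G$ be a class of maps $g:\mathbb R^q\to\{-1,+1\}$ of VC dimension $V\geq 1$. When $g$ decides the duel between labels $a<b$, the value $+1$ means that $b$ wins. Its regret at $x$ is
$$R_{a,b}(g,x)=|\eta_a(x)-\eta_b(x)|\;\mathbb I\{g(x)(\eta_b(x)-\eta_a(x))<0\},$$
and the total bias of the class is $\mathcal A=\sum_{a<b}\inf_{g\in\mathcal G}\mathbb E[R_{a,b}(g,X)]$.

We write $P\in\mathcal P(\mathcal G)$ when $\mathcal G$ contains a Bayes classifier for every pair, *i.e.* some $g$ with $R_{a,b}(g,X)=0$ almost surely. Nothing is assumed about the magnitudes of the $\eta_a$'s. The minimax excess risk is
$$\mathcal M_{n,k}(\mathcal G)=\inf_{\widehat s}\ \sup_{P\in\mathcal P(\mathcal G)}\mathbb E[\mathcal E_k(\widehat s)],$$
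where the infimum is over all learners, possibly randomized.

**The OVO approach.** Let $\widehat{\mathcal G}_{a,b}\subset\mathcal G$ be the set of classifiers making the fewest errors on the examples with $Y_i\in\{a,b\}$. The *OVO ranking rule* picks one element of each set and sorts the labels by increasing number of defeats, which is Copeland's method. More generally, a learner is *of OVO type* if its output is a possibly randomized function of the sets $\widehat{\mathcal G}_{a,b}$. This covers every way of aggregating the duels, including minimum feedback arc sets.

### 2.2 Known Results

For $k=1$, Daniely et al. (2012) show that all-pairs classifiers have graph dimension $O(K^2V\log(KV))$, which is nearly tight for halfspaces. Minimizing the multiclass error jointly over all duels thus gives the rate $K\sqrt{V/n}$ up to a logarithm. Their lower bound is agnostic and does not apply to $\mathcal P(\mathcal G)$, and they do not study separate training of the duels.

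The all-pairs filter tree of Beygelzimer et al. (2009) trains each duel conditionally on the earlier rounds of a knockout tournament. We borrow this idea of conditional training. With sample splitting it already leads to the order $K\sqrt{V/n}$ for $k=1$, but it returns a single label.

Pabbaraju (2026) determines the agnostic sample complexity of multiclass and list learning up to logarithms. There, a list competes with the best single-label hypothesis, rather than with the Bayes list. Diakonikolas et al. (2026) combine pairwise classifiers with localization for robust top-1 classification under Gaussian inputs. To our knowledge, neither the dependence on $k$ established below nor the lower bound for OVO was known.

## 3 OPTIMAL LABEL RANKING

OVO trains the duel between $a$ and $b$ on all examples of these two classes, although the duel matters for $W_k$ mainly where both labels are close to position $k$. The other examples can add noise. We first quantify how well Copeland's method locates labels approximately, and then use approximate positions to filter the examples.

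### 3.1 Copeland Sorting with a Tolerance

Suppose that each label is marked *good* or *bad*. Later, the good labels will be those with $\eta_a(x)>\theta$, as in the zero-one principle for sorting networks. An *upset* is a duel in which a bad label beats a good one. The following fact is a consequence of the factor-two bound of Balcan et al. (2008); we include a direct proof.

**Lemma 1.** *Sort a set of labels by increasing number of defeats in a tournament with $N$ upsets, and cut the list anywhere. If $z$ bad labels lie before the cut and $f$ good labels lie after it, then $zf\le2N$.*

Given a ranking and $i\in\mathbb Z$, let $F(i)$ and $Z(i)$ count the good and the bad labels in positions at most $i$. For $0\le i\le K$ and an integer tolerance $h\ge0$, set
$$U(i,h)=\min\{i-Z(i-h),\ F(i+h)\}.$$
This quantity is nondecreasing in $h$. It equals $F(i)$ when $h=0$, and the best possible value $\min\{i,F(K)\}$ when $h\ge K$.

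A *pass* cuts the positions into consecutive blocks $B=(\ell,r]$ and reorders each block by Copeland's method, using a tournament among the labels of that block. Let $N_B$ be the number of upsets in this tournament. Primes denote quantities after the pass.

**Lemma 2.** *Let $h,u\ge0$ be integers.*

*(a) If a block $B=(\ell,r]$ satisfies $[\ell,r]\supset[k-h,k+h]\cap[0,K]$, then*
$$U'(k,u)\ge U(k,h)-2N_B/(u+1).$$

*(b) In all cases,*
$$U'(k,h+u)\ge U(k,h)-2\max_B N_B/(u+1),$$
*where the maximum is over the blocks such that $[\ell,r]$ meets $[k-h,k+h]$.*

A well-placed block thus reduces the tolerance, and a badly placed one does little harm. In both cases the upsets are divided by $u+1$.

### 3.2 The Windowed OVO Approach

> **WINDOWED OVO**
>
> **Inputs.** Class $\mathcal G$ and sample $\mathcal D$. Set $J=\lceil\log_2K\rceil$ and start from any constant ranking rule $s$.
>
> For each scale $j=J,\ldots,0$, set $h=2^j$ and make two passes. The first cuts the positions at the multiples of $8h$, the second at the odd multiples of $4h$. Each pass takes $n_j=\lfloor n/(4(j+1)^2)\rfloor$ unused examples and has two steps.
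>
> 1. **(Local classifiers.)** For each block $B$, let $B(x)=\{a: s(x)(a)\in B\}$. For $a<b$, compute an empirical risk minimizer $\widehat g^B_{a,b}\in\mathcal G$ from the examples of this pass such that $Y_i\in\{a,b\}\subset B(X_i)$.
> 2. **(Local sorting.)** Update $s$: at any $x$, reorder the labels of $B(x)$ within $B$ by increasing number of defeats in the duels $\widehat g^B_{a,b}(x)$, $a,b\in B(x)$. Break ties by label index.
>
> **Output.** The final rule $\widehat s$.

*Figure 1: Pseudo-code for windowed OVO.*

**Remark 3** (COST). The procedure uses $2\sum_jn_j\le n$ examples. Each enters at most $K-1$ binary problems, as in OVO. Ranking a query point takes $O(K^2)$ classifier evaluations, again as in OVO. There are $O(K^3)$ binary problems, of which the empty ones need no training.

### 3.3 Statistical Guarantees

**Theorem 4.** *For every distribution $P$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the windowed OVO rule satisfies, for all $k$,*
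$$\mathcal E_k(\widehat s)\le C\left(\log^2(2k)\,K\sqrt{\frac V{kn}}+\log^2(K)\sqrt{\frac{\log(K/\delta)}n}+\mathcal A\right).$$
*In particular, $\mathbb E[\mathcal E_k(\widehat s)]\le C\log^2(2k)\,K\sqrt{V/(kn)}$ when $P\in\mathcal P(\mathcal G)$.*

The gain in $k$ arises as follows. A window of width $h$ around position $k$ has probability at most of order $h/k$. Its duels then have total regret of order $Kh\sqrt{V/(kn)}$, and Lemma 2 divides this by $h$.

A different learner, for which we claim no computational efficiency, avoids the factor $\log^2(2k)$. Let $\Pi(m)$ be the growth function of $\mathcal G$, so that $\Pi(m)\le\min\{|\mathcal G|,(m+1)^V\}$ by Sauer's lemma.

**Theorem 5.** *There is a randomized learner $\widetilde s$ such that, for all $P\in\mathcal P(\mathcal G)$ and all $k$,*
$$\mathbb E[\mathcal E_k(\widetilde s)]\le 11\,K\sqrt{\frac{\log\Pi(n+1)}{k(n+1)}}.$$

### 3.4 Lower Bounds

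Let $\mathcal H_q$ be the class of halfspaces $x\mapsto2\,\mathbb I\{w\cdot x\ge0\}-1$ in $\mathbb R^q$. It has VC dimension $q$.

**Theorem 6.** *(i) For every $V\ge16\log_2K$, there is a class with $|\mathcal G|\le2^V$ such that, for all $n$ and $k$,*
$$\mathcal M_{n,k}(\mathcal G)\ge c\min\Big\{1-\frac kK,\ K\sqrt{\frac V{kn}}\Big\}.$$
*(ii) For all $q\ge6$, $n$ and $k$, we have $\mathcal M_{n,k}(\mathcal H_q)\ge c\min\{1/k,\ K\sqrt{q/(kn)}\}$.*

A uniformly random ranking has $W_k=1-k/K$. Theorems 4–6 therefore give the minimax rate.

**Corollary 7.** *For all $n$, $K$, $k$ and $V\ge16\log_2K$, up to universal constants,*
$$\sup_{|\mathcal G|\le2^V}\mathcal M_{n,k}(\mathcal G)\asymp\min\Big\{1-\frac kK,\ K\sqrt{\frac V{kn}}\Big\}.$$
*Up to a further factor $\min\{\log^2(2k),\sqrt{\log(n+2)}\}$, the same formula holds for the supremum over classes of VC dimension at most $V$, and for $\mathcal H_q$ with $V=q\ge6$ and $n\ge kK^2q$.*

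The OVO approach misses this rate at every $k$.

**Theorem 8.** *The OVO ranking rule satisfies $\mathbb E[\mathcal E_k]\le CK^{3/2}\sqrt{V/n}$ on $\mathcal P(\mathcal G)$. Conversely, let $\mathcal G=\mathcal H_q$ with $q\ge6$. For $n\ge n_0(K,q)$, every learner $\widehat s$ of OVO type satisfies, for every $k$,*
$$\sup_{P\in\mathcal P(\mathcal H_q)}\mathbb E[\mathcal E_k(\widehat s)]\ge cK^{3/2}\sqrt{q/n}.$$

**Remark 9** (POSITION-BASED LOSSES). If $\psi$ is nondecreasing, the loss $\psi(s(X)(Y))$ has excess risk $\sum_k(\psi(k+1)-\psi(k))\mathcal E_k(s)$. Take the reciprocal rank loss $\psi(i)=1-1/i$ or the discounted gain loss $\psi(i)=1-1/\log_2(1+i)$. The weights sum to at most one, and the first exceeds $1/3$. For both losses, the minimax rate over $\mathcal P(\mathcal H_q)$, $q\ge6$, is therefore $\min\{1,K\sqrt{q/n}\}$, and windowed OVO attains it with no logarithmic factor.

**Remark 10** (TIES). The lower bounds use distributions with some equal posterior probabilities. The Bayes classifiers exhibited order the labels linearly at every support point, so an arbitrarily small perturbation removes the ties without leaving the model.

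## 4 CONCLUSION

When only pairwise Bayes classifiers are modelled, a small top-$k$ excess risk $\epsilon$ costs of order $K^2V/(k\epsilon^2)$ examples, whereas OVO needs $K^3V/\epsilon^2$. The loss occurs when the duels are trained, so no aggregation rule can repair it. Retraining them locally does. Two questions are left open: whether the logarithmic factor in Corollary 7 can be removed for VC classes when $k$ is unbounded, and how the fast rates available under noise conditions depend on $K$ and $k$.

## APPENDIX - TECHNICAL DETAILS

### Proof of Lemma 1

Assume $z,f\ge1$ and let $m$ be the number of good labels. The $f$ good labels after the cut suffer at most $\binom f2+f(m-f)+N$ defeats in total. The $z$ bad labels before it suffer at least $\binom z2+zm-N$. The average over these bad labels is at most the average over these good labels, so
$$m+\frac{z-1}2-\frac Nz\le m-\frac{f+1}2+\frac Nf.$$
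This rearranges to $zf\le2N$. ∎

### Proof of Lemma 2

Let $B=(\ell,r]$ be a block, let $\ell\le i\le r$, and set $\epsilon=2N_B/(u+1)$. We first show that
$$U'(i,u)\ge\min\{i-Z(\ell),F(r)\}-\epsilon.\tag{2}$$
The pass does not change $F$ or $Z$ at $\ell$ and $r$. By Lemma 1,
$$(Z'(t)-Z(\ell))\,(F(r)-F'(t))\le2N_B\qquad(\ell\le t\le r).$$

Take $t=i-u$. If $t<\ell$, then $Z'(t)\le Z(\ell)$. Otherwise, either $F(r)-F'(t)\le u$, in which case $i-Z'(t)=u+F'(t)\ge F(r)$, or $Z'(t)\le Z(\ell)+\epsilon$.

Take now $t=i+u$. If $t>r$, then $F'(t)\ge F(r)$. Otherwise, either $Z'(t)-Z(\ell)\le u$, in which case $F'(t)\ge i-Z(\ell)$, or $F'(t)\ge F(r)-\epsilon$. This proves (2).

Under the hypothesis of (a), $Z(\ell)\le Z(k-h)$ and $F(r)\ge F(k+h)$, so (a) follows from (2) with $i=k$.

For (b), the minimum in (2) is at least $F(i)=i-Z(i)$. Hence $Z'(i-u)\le Z(i)+\epsilon$ and $F'(i+u)\ge F(i)-\epsilon$. Use the first inequality at $i=k-h$ and the second at $i=k+h$. They hold trivially when $k-h<0$ and $k+h>K$ respectively. ∎

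### Proof of Theorem 4

Let $\epsilon_k$ be the expression in parentheses in the theorem. If $n_J=0$, then $\epsilon_k\ge c$ and there is nothing to prove. We thus assume $n_j\ge n/(8(j+1)^2)$ for all $j$. Below, $\mathbb E_X$ and $\mathbb P_X$ refer to a test pair $(X,Y)$, conditionally on $\mathcal D$. For a block $B$ of some pass, set
$$\pi_B=\mathbb P_X\{Y\in B(X)\},\qquad \Gamma_B=\sum_{a<b}\mathbb E_X\big[\mathbb I\{a,b\in B(X)\}R_{a,b}(\widehat g^B_{a,b},X)\big].$$

**Lemma 11.** *With probability at least $1-\delta$, every block $B$ of every scale $j$ satisfies, with $h=2^j$,*
$$\Gamma_B\le\mathcal A+C(j+1)\Big(K\sqrt{Vh\pi_B/n}+h\sqrt{\log(K/\delta)/n}\Big).$$

**Proof.** Condition on the earlier passes, which fixes the map $B(\cdot)$. Let $\widehat P$ be the empirical measure of the current pass, and set
$$f_{a,b,g}(x,y)=\mathbb I\{y\in\{a,b\}\subset B(x),\ y\text{ loses the duel under }g(x)\},$$
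$$\Phi=\sum_{a<b}\sup_{g\in\mathcal G}|(\widehat P-P)f_{a,b,g}|.$$
Up to a term independent of $g$, $Pf_{a,b,g}$ equals $\mathbb E_X[\mathbb I\{a,b\in B(X)\}R_{a,b}(g,X)]$. Hence $\Gamma_B\le\mathcal A+2\Phi$.

We use the classical chaining bound (Boucheron et al., 2005, section 3): for $m$ fixed binary examples and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i\le m}\sigma_i\mathbb I\{g(x_i)\ne y_i\}\Big|\le C\sqrt{Vm}.$$
Put $p_{a,b}=\mathbb P_X\{Y\in\{a,b\}\subset B(X)\}$, so that $\sum_{a<b}p_{a,b}=(|B|-1)\pi_B$. Symmetrize, apply the chaining bound to the examples retained for each pair, and use the Jensen and Cauchy–Schwarz inequalities. This gives
$$\mathbb E\Phi\le C\sum_{a<b}\sqrt{Vp_{a,b}/n_j}\le CK\sqrt{V|B|\pi_B/n_j}.\tag{3}$$
An example is retained for fewer than $|B|\le8h$ pairs, so replacing it changes $\Phi$ by at most $16h/n_j$. McDiarmid's inequality and a union bound over the at most $2K^2$ blocks finish the proof. ∎

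We work on the event of Lemma 11 from now on.

**Step 1: one scale.** Fix $x$ and $\theta\in(0,1)$, and call $a$ good if $\eta_a(x)>\theta$. Let $h=2^j$. Let $\mathcal B_j(k)$ be the set of blocks $(\ell,r]$, from either pass of scale $j$, such that $[\ell,r]$ meets $[k-h,k+h]$. There are at most four of them.

The open interval $(k-2h,k+2h)$ contains at most one multiple of $4h$. Hence one of the two passes has a block with $[\ell,r]\supset[k-2h,k+2h]\cap[0,K]$.

- If it is the first pass, apply Lemma 2(a) and then 2(b), both with $u=\lfloor h/4\rfloor$. The tolerance goes from $h$ to $u$, and then to $2u\le\lfloor h/2\rfloor$.
- If it is the second pass, apply Lemma 2(b) with $u=h$ and then 2(a) with $u=\lfloor h/2\rfloor$. The tolerance goes from $h$ to $2h$, and then to $\lfloor h/2\rfloor$.

In both cases, after the two passes,
$$U''(k,\lfloor h/2\rfloor)\ge U(k,h)-\frac8h\sum_{B\in\mathcal B_j(k)}N_B.\tag{4}$$

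Let $s_j$ be the rule at the start of scale $j$, and let $s_{-1}=\widehat s$. With $U$ computed from $s_j(X)$, define
$$\Lambda_j(k)=\mathbb E_X\Big[T_k(\eta(X))-\int_0^1U(k,\lfloor2^j\rfloor)\,d\theta\Big].$$
Since $\int_0^1\min\{k,F(K)\}d\theta=T_k(\eta(x))$, we have $\Lambda_J(k)=0$. Moreover $\Lambda_{-1}(k)=\mathcal E_k(\widehat s)$ and $\mathbb E_X\int_0^1N_B\,d\theta=\Gamma_B$. Writing $\pi_j(k)=\max_{B\in\mathcal B_j(k)}\pi_B$, we deduce from (4) and Lemma 11 that
$$\Lambda_{j-1}(k)\le\Lambda_j(k)+\frac{32\mathcal A}{2^j}+C(j+1)\left(K\sqrt{\frac Vn\cdot\frac{\pi_j(k)}{2^j}}+\sqrt{\frac{\log(K/\delta)}n}\right).\tag{5}$$

**Step 2: the probability of a window.** As $U(i,h)\le F(i+h)$,
$$\mathbb P_X\{s_j(X)(Y)\le i+h\}\ge\mathbb E_X[T_i(\eta(X))]-\Lambda_j(i).\tag{6}$$
Suppose that $k\ge36h$. The blocks of $\mathcal B_j(k)$ lie in $(k-9h,k+9h]$, and a pass moves a label by less than $8h$. Under $s_j$, the labels of these blocks therefore have positions in $(k-17h,k+17h]$. Using (6) with $i=k-18h$, and then (1),
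$$\pi_j(k)\le\mathbb E_X\big[(T_{\min\{K,k+17h\}}-T_{k-18h})(\eta(X))\big]+\Lambda_j(k-18h)\le\frac{35h}k+\Lambda_j(k-18h).\tag{7}$$

**Step 3: induction over the scales.** The sequence $k\epsilon_k$ is nondecreasing. In particular, $\epsilon_{k'}\le2\epsilon_k$ for $k/2\le k'\le k$. We claim that, for a universal constant $M$, all $k$ and all $-1\le j\le J$,
$$2^{j+1}\ge k\epsilon_k\quad\Longrightarrow\quad\Lambda_j(k)\le M\epsilon_k.\tag{8}$$

This is clear for $j=J$. Assume it for all scales above $j$ and all $k$. Suppose that $2^{j+1}\ge k\epsilon_k$ and let $j<i\le J$.

If $k\ge36\cdot2^i$, the induction hypothesis applies to $k'=k-18\cdot2^i$ and gives $\Lambda_i(k')\le2M\epsilon_k\le2M2^i/k$. By (7), $\pi_i(k)/2^i\le(35+2M)/k$. If $k<36\cdot2^i$, we simply use $\pi_i(k)\le1$. In both cases,
$$\pi_i(k)/2^i\le(36+2M)\min\{2^{-i},1/k\}.$$
Now $\sum_{i\ge0}(i+1)\min\{2^{-i/2},k^{-1/2}\}\le C\log^2(2k)/\sqrt k$ and $\sum_{i\le J}(i+1)\le C\log^2K$. Summing (5) over $j<i\le J$ yields $\Lambda_j(k)\le C\sqrt{36+2M}\,\epsilon_k$, with $C$ independent of $M$. This proves (8) for $M$ large enough.

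**Step 4: the finest scales.** If $k\epsilon_k\le1$, apply (8) with $j=-1$. If $\epsilon_k>1/66$, the bound is trivial. Otherwise, choose $h=2^j$ with $h<k\epsilon_k\le2h$, and set $k'=k-33h\ge k/2$.

The scales $j,\ldots,0$ move a label by less than $32h$ in total. Hence $\mathrm{Top}_k(\widehat s(x))$ contains $\mathrm{Top}_{k'+h}(s_j(x))$. By (6), (1) and (8),
$$\mathcal E_k(\widehat s)\le33h/k+\Lambda_j(k')\le(33+2M)\epsilon_k.$$
The bound in expectation follows by integrating over $\delta$, since $\log^{5/2}K\le C\sqrt K\le CK/\sqrt k$. ∎

### Proof of Theorem 5

The scheme of the proof is known. Bayesian regret is compared with information gain (Russo and Van Roy, 2016), information is bounded by the growth function (Haussler et al., 1994), and minimax duality removes the prior (as in Bubeck et al., 2015). The new ingredient is the following inequality, which charges each duel separately and gains the factor $1/k$.

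**Lemma 12.** *Let $\eta$ be a random probability vector, and let $\xi_{a,b}\in\{-1,+1\}$, $a<b$, be random signs with $\xi_{a,b}(\eta_b-\eta_a)\ge0$. Given $(\eta,\xi)$, draw $Y$ from $\eta$. Let $\mathcal I=\sum_{a<b}I(Y;\xi_{a,b})$, where $I$ denotes mutual information. Then*
$$Q:=\mathbb E[T_k(\eta)]-T_k(\mathbb E\eta)\le13\sqrt{\mathcal I/k}.$$

**Proof.** Relabel so that $v=\mathbb E\eta$ is nonincreasing, reorienting the signs accordingly. Then $v_i\le1/i$. For $i<j$, set
$$\Delta_{ij}=\Delta_{ji}=\mathbb E(\eta_j-\eta_i)_+,\qquad I_{ij}=I_{ji}=I(Y;\xi_{i,j}).$$

*One pair.* Let $i<j$ and $0<\lambda\le1$. The function $f(y)=\lambda(\mathbb I\{y=j\}-\mathbb I\{y=i\})$ satisfies
$$\log\mathbb Ee^{f(Y)}\le(1-e^{-\lambda})(e^\lambda v_j-v_i)\le\lambda\,(2\lambda v_j-|v_i-v_j|)_+.$$
Let $\pi=\mathbb P\{\xi_{i,j}=1\}$. If $\pi>0$, let $v'=\mathbb E[\eta\mid\xi_{i,j}=1]$. Then $\Delta_{ij}=\pi(v'_j-v'_i)$ and
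$$I_{ij}\ge\pi\,\mathrm{KL}(v'\|v)\ge\pi\big(\lambda(v'_j-v'_i)-\log\mathbb Ee^{f(Y)}\big),$$
by the variational formula for relative entropy. We obtain the following bound, which is trivial if $\pi=0$:
$$\Delta_{ij}\le I_{ij}/\lambda+\big(2\lambda\min\{v_i,v_j\}-|v_i-v_j|\big)_+.\tag{9}$$

*One pivot.* For any label $p$, we have $T_k(\eta)\le k\eta_p+\sum_{i\neq p}(\eta_i-\eta_p)_+$ and $\mathbb E(\eta_i-\eta_p)_+=\Delta_{ip}+(v_i-v_p)_+$. Therefore
$$Q\le\sum_{i\ne p}\Delta_{ip}+\sum_{i\le k}(v_p-v_i)_++\sum_{i>k}(v_i-v_p)_+.\tag{10}$$

*Averaging over pivots.* Fix $\rho\in(0,1)$ and choose $r>0$ such that the weights $w_i=(r-|v_i-v_k|)_+$ sum to $\rho$. There are at least $k/2$ indices in $[k/2,k]$, and each has $|v_i-v_k|\le2/k$. Thus $\rho\ge(k/2)(r-2/k)$, which gives $r\le4/k$.

Let $p$ be such that $w_p>0$, so that $v_p\le5/k$. Taking $\lambda=kw_p/10\le 1$ in (9) and using the triangle inequality,
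$$\Delta_{ip}\le\frac{10I_{ip}}{kw_p}+(w_p-|v_i-v_p|)_+\le\frac{10I_{ip}}{kw_p}+w_i.$$
A term in the last two sums of (10) is nonzero only if $v_i$ lies between $v_k$ and $v_p$. It then equals $|v_p-v_k|-|v_i-v_k|\le w_i$. Hence
$$Q\le2\rho+\frac{10}{kw_p}\sum_{i\ne p}I_{ip}.$$
Averaging over $p$ with weights $w_p/\rho$ gives $Q\le2\rho+20\mathcal I/(k\rho)$. Take $\rho=\sqrt{10\mathcal I/k}$ and note that $4\sqrt{10}<13$. If this value of $\rho$ is at least one, use $Q\le1$ instead. If it is zero, let $\rho\downarrow0$. ∎

Set $m=n+1$. For a set $H\subset\{-1,+1\}^m$ with $|H|\le\Pi(m)$, consider the following game. Nature chooses $k$, probability vectors $\eta^1,\ldots,\eta^m$, and elements $\xi_{a,b}\in H$ such that $\xi_{a,b}(t)(\eta^t_b-\eta^t_a)\ge0$ for all $t$ and $a<b$. Labels $Y_t\sim\eta^t$ are drawn independently. The player chooses each ranking $\sigma_t$ knowing only $H$ and $Y_{<t}=(Y_1,\ldots,Y_{t-1})$. The player's loss is the expectation of
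$$\frac{\sqrt k}m\sum_{t=1}^m\Big(T_k(\eta^t)-\sum_{a\in\mathrm{Top}_k(\sigma_t)}\eta^t_a\Big).$$

Suppose that Nature's move is drawn from a known, finitely supported prior. Let the player sort $\bar v^t=\mathbb E[\eta^t\mid Y_{<t}]$, and put $v^t=\mathbb E[\eta^t\mid Y_{<t},k]$. Apply Lemma 12 conditionally on $(Y_{<t},k)$, and call $\mathcal I_t$ the corresponding sum of informations. The $t$-th summand has conditional expectation at most
$$13\sqrt{\mathcal I_t/k}+\|v^t-\bar v^t\|_1.$$
By the chain rule and Pinsker's inequality,
$$\sum_t\mathbb E\mathcal I_t\le\sum_{a<b}I(Y_1,\ldots,Y_m;\xi_{a,b}\mid k)\le\binom K2\log|H|,$$
$$\sum_t\mathbb E\|v^t-\bar v^t\|_1^2\le2I(Y_1,\ldots,Y_m;k)\le2\log K.$$
By Jensen's inequality and $\Pi(m)\ge2$, the loss is at most
$$13\sqrt{\binom K2\frac{\log|H|}m}+\sqrt{\frac{2K\log K}m}\le11K\sqrt{\frac{\log\Pi(m)}m}.\tag{11}$$

The player has finitely many deterministic strategies. By von Neumann's theorem, for any finite set of moves of Nature, some mixed strategy achieves (11) against all of them. By compactness of the simplex, one mixed strategy, depending only on $H$, achieves (11) against every move.

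To define $\widetilde s(x)$, draw $t$ uniformly from $\{1,\ldots,m\}$. Let $H$ be the trace of $\mathcal G$ on $(X_1,\ldots,X_{t-1},x,X_t,\ldots,X_n)$, and output the $t$-th ranking of the strategy for $H$, given $Y_1,\ldots,Y_{t-1}$. When $x$ is an independent test input, this sequence is i.i.d. for every $t$. Hence $\sqrt k\,\mathbb E[\mathcal E_k(\widetilde s)]$ is the expected loss in the game whose vectors $\eta^t$ are the posteriors at $m$ i.i.d. inputs. For $P\in\mathcal P(\mathcal G)$ this is almost surely a legal move, and (11) applies. ∎

### Proof of Theorem 6

We use Assouad's method. Fix $1\le m\le\min\{k,K-k\}$, $0<\beta\le1/2$, an input distribution $\mu$ and a finite set $\mathcal X_0$. At each point of $\mathcal X_0$, split the labels into three groups:

- $k-m$ *high* labels, with fixed probabilities larger than $3/(4k)$ that sum to $(k-m)/k$;
- $K-k-m$ *low* labels, with probability zero;
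- $m$ *couples* $(a,b)$, with $\eta_a=(1+\tau\beta)/(2k)$ and $\eta_b=(1-\tau\beta)/(2k)$.

Each couple at each point has its own sign $\tau\in\{-1,+1\}$. Nothing else depends on the signs.

**Lemma 13.** *Suppose that, for any two sign vectors differing in one coordinate, the outputs of a learner can be coupled so as to agree with probability at least $\kappa$. Then, for some sign vector,*
$$\mathbb E[\mathcal E_k(\widehat s)]\ge\kappa m\beta\mu(\mathcal X_0)/(4k).$$

**Proof.** At $x\in\mathcal X_0$, the optimal list $L^*$ consists of the labels with $\eta_a(x)>1/(2k)$. A list $L$ of size $k$ has regret $\sum_{a\in L\triangle L^*}|\eta_a(x)-1/(2k)|$. For a couple $(a,b)$, the event $a\in\mathrm{Top}_k(\widehat s(x))$ is thus a test of $\tau=+1$, whose failure costs $\mu(\{x\})\beta/(2k)$. For uniform signs, it fails with probability at least $\kappa/2$. Sum over couples and points. ∎

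Let $\mu$ be uniform on $\mathcal X_0$, let $N=|\mathcal X_0|$, and take $\beta=\min\{1/2,\sqrt{Nk/(8n)}\}$. The relative entropy between two neighbouring sample distributions is
$$\frac{n\beta}{Nk}\log\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}{Nk}\le\frac12.$$
By Pinsker's inequality, $\kappa=1/2$ is valid for every learner. If the whole family lies in $\mathcal P(\mathcal G)$, we get
$$\mathcal M_{n,k}(\mathcal G)\ge c\min\Big\{\frac mk,\ \sqrt{\frac{Nm^2}{kn}}\Big\}.\tag{12}$$

**Part (i).** Take $m=\min\{k,K-k\}$ and $N=\lceil K^2V/(100m^2)\rceil$. At each point, choose the $2m$ labels that form the couples uniformly and independently. For two given labels, the number of points at which both are chosen is binomial, with mean at most $N(2m/K)^2\le V/25+1\le V/12$.

By Chernoff's bound, a binomial variable is at least $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. As $\binom K22^{-V/2}<1$, we can fix the choices so that any two labels are chosen together at no more than $V/2$ points.

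Give pairwise Bayes classifiers the value $+1$ at ties and outside $\mathcal X_0$. The classifier of a pair varies with the signs only at points where both labels are chosen, so it has at most $2^{V/2}$ possible forms. Let $\mathcal G$ collect these classifiers over all pairs and all $k$. This class does not depend on $\beta$, and $|\mathcal G|\le K^32^{V/2}\le2^V$. Since $m/k\ge1-k/K$, (12) gives the claim.

**Part (ii).** We use the polynomials that show cyclic polytopes to be neighborly (Gale, 1963). Identify $\mathbb R^5$ with the polynomials $\phi$ of degree at most four, and let $\mathrm{lead}(\phi)$ be the coefficient of $t^4$. Fix generic reals $t_1,\ldots,t_K$. Define a set of labels $\mathcal C$ and linear *scores* $f_c$ as follows.

- If $k\le K/2$, take $|\mathcal C|=K-k+1$. Set $f_c(\phi)=-\phi(t_c)$ for $c\in\mathcal C$, and $f_c(\phi)=c\cdot\mathrm{lead}(\phi)$ otherwise.
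- If $k>K/2$, take $|\mathcal C|=k+1$ and reverse the signs in both formulas.

For a pair $e=\{a,b\}\subset\mathcal C$ with $a<b$, let $\phi_e(t)=(t-t_a)^2(t-t_b)^2$. There are at least $K^2/8$ such pairs. At $\phi_e$, the labels $a$ and $b$ have score zero. The other scores are nonzero and distinct, and exactly $k-1$ of them are positive.

In $\mathbb R^6$, put
$$z=(0,1),\qquad y_e=(\phi_e,0),\qquad x_e=y_e+z.$$
For labels $c<d$, call *ordinary* the points $x_e,y_e$ with $e\ne\{c,d\}$. The forms $(\phi,u)\mapsto M(f_d-f_c)(\phi)+\alpha\,\mathrm{lead}(\phi)+\omega u$, with $M$ large, show the following.

**(H)** For any reals $\alpha,\omega$, some linear form has the sign of $f_d-f_c$ at all ordinary points, equals $\omega$ at $z$ and, if $\{c,d\}\subset\mathcal C$, equals $\alpha$ at $y_{\{c,d\}}$ and $\alpha+\omega$ at $x_{\{c,d\}}$.

Place $q'=\lfloor q/6\rfloor$ copies of this configuration in disjoint groups of coordinates of $\mathbb R^q$. A linear form can be chosen independently on each copy. Let $\mathcal X_0$ consist of all copies of the points $x_e$, so that $N\ge q'K^2/8$.

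At $x_e$, the only couple is $(a,b)$. The high labels are those with positive score, and we give them distinct probabilities, ordered as their scores. By (H) with $\alpha=-1$ and $\omega\in\{1/2,2\}$, all these distributions lie in $\mathcal P(\mathcal H_q)$. Now apply (12) with $m=1$. ∎

### Proof of Theorem 8

The OVO rule is a single pass with one block $B$. Lemma 2(a) with $h=K$ and $u=0$, integrated over $\theta$, gives $\mathcal E_k\le2\Gamma_B$. The upper bound follows from $\Gamma_B\le2\Phi$ and (3), with $n$ in place of $n_j$.

For the lower bound, keep the last construction, with $\beta=1/2$, and add all copies of $y_e$ and $z$ to the support. At $z$, the label is uniform. At $y_e$, the posterior is that of $x_e$ with $\tau=+1$, whatever the sign at $x_e$. Set $\nu=\sqrt{n/(Kq')}$. Give mass $k\nu/n$ to each $x_e$ and $4k\nu/n$ to each $y_e$, and share the remaining mass equally among the copies of $z$. For large $n$ these are probability distributions. They lie in $\mathcal P(\mathcal H_q)$ by (H), with the same $\alpha$ and $\omega$ as before.

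Fix a copy and a pair $e=\{a,b\}\subset\mathcal C$, $a<b$. Exchanging the labels $a$ and $b$ in all examples located at $x_e$ couples the samples of two sign vectors that differ there. Let $D_{c,d}(p)$ be the number of examples at $p$ with label $d$, minus the number with label $c$. The set $\widehat{\mathcal G}_{c,d}$ consists of the maximizers of $\sum_pD_{c,d}(p)g(p)$. This problem splits over the copies, so only the fixed copy needs attention.

Let $\Omega$ be the event that the following hold in this copy, both before and after the exchange.

1. For every $c<d$ and every point $p$ that is ordinary for this pair, $D_{c,d}(p)$ has the same sign as $\eta_d(p)-\eta_c(p)$, the value zero included.
2. $D_{a,b}(z)\le-\nu$, $D_{a,b}(y_e)\le-\nu$ and $|D_{a,b}(x_e)|<\nu$.

Let $n\to\infty$ with $K$ and $q$ fixed, so that $\nu\to\infty$. At an ordinary point, the sign of $\eta_d-\eta_c$ does not depend on the sign vector, and it vanishes only if both probabilities are zero. Condition 1 therefore has probability tending to one. Moreover, $D_{a,b}(y_e)/\nu\to-2$ and $|D_{a,b}(x_e)|/\nu\to1/2$ in probability, while $D_{a,b}(z)/\nu$ converges in law to $\mathcal N(0,2)$. Hence
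$$\mathbb P(\Omega)\to\mathbb P\{\mathcal N(0,2)\le-1\}>1/5.$$
There are finitely many choices of $k$, signs, copy and pair. Thus $\mathbb P(\Omega)\ge1/5$ for all of them once $n\ge n_0(K,q)$.

On $\Omega$, the exchange leaves every set $\widehat{\mathcal G}_{c,d}$ unchanged. Indeed, by (H), a halfspace is optimal on the copy if and only if it has the sign of $D_{c,d}$ at each ordinary point where $D_{c,d}\ne0$, and maximizes the contribution of the non-ordinary points. The first requirement is unchanged, by condition 1. If $\{c,d\}\ne e$, so is the second, because the exchange does not affect the counts at the non-ordinary points.

If $\{c,d\}=e$, the non-ordinary points are $z$, $y_e$ and $x_e$. A halfspace equal to $-1$ at $z$ and $y_e$ also equals $-1$ at $x_e=y_e+z$. By condition 2, any other pattern loses at least $2\nu$ at $z$ or $y_e$ and gains less than $2\nu$ at $x_e$. The unique optimal pattern is therefore $(-1,-1,-1)$ for both samples.

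The outputs of a learner of OVO type can thus be coupled to agree on $\Omega$. Lemma 13 with $\kappa=1/5$, $m=1$ and $\mu(\mathcal X_0)\ge q'K^2k\nu/(8n)$ gives
$$\sup_{P\in\mathcal P(\mathcal H_q)}\mathbb E[\mathcal E_k(\widehat s)]\ge\frac{q'K^2\nu}{320\,n}=\frac{K^{3/2}}{320}\sqrt{\frac{q'}n}.$$
Since $q'\ge q/12$, the proof is complete. ∎
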